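# The probability density function of the pressure in rough contact: when Persson's theory is exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when Persson's formula for the distribution of the pressure between an elastic half-space and a periodic Gaussian surface is asymptotically exact. Its Wasserstein error, divided by the root mean square slope, tends to zero uniformly in the load if and only if the largest share of the mean square slope carried by one octave tends to zero. Sufficiency holds with an explicit rate and has analogues for random-phase surfaces and for membranes. For the half-space we also bound the relative error at light loads, under a scale-by-scale form of the same condition. In particular, at any fixed load, the area–load coefficient of a self-affine surface converges to Persson's value $\sqrt{8/\pi}$ as the Hurst exponent tends to one and the magnification to infinity.

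*Keywords:* rough random obstacle, contact area, probability density function, Persson's theory, absorbed Brownian motion

*2020 MSC:* 74M15, 35R60, 35J86, 60G60

## 1. Introduction

An elastic body pressed against a rough surface touches it on a small and irregular set. When the surface is random, the area of this set and the pressure on it are random variables determined by a variational inequality. Bierig and Chernov developed Multilevel Monte Carlo methods for such quantities [1, 2]. In [1] they recovered the probability density function of the contact area between a membrane and a random-phase obstacle by the Maximum Entropy method. Their reference solution had to be computed as well, since the exact density was unknown. The present article asks when the distributions arising in rough contact can be given in closed form.

The standard candidate is due to Persson [3]. He adds the wavelengths of the surface one after another and postulates that the pressure at a point performs a Brownian motion which is absorbed at zero. Let $p_0$ be the mean pressure and $\sigma$ the standard deviation of the pressure in full contact. The resulting density of the positive pressures and the resulting relative contact area are [3, 4]

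$$
\rho_{\rm P}(z)=\frac{e^{-(z-p_0)^2/2\sigma^2}-e^{-(z+p_0)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma},\qquad A_{\rm P}=\operatorname{erf}\Big(\frac{p_0}{\sqrt2\,\sigma}\Big).\tag{1}
$$

For a half-space, with pressure measured in units of half the contact modulus, $\sigma$ is the root mean square slope. The true relative area $A$ is usually reported through $\kappa=2\sigma A/p_0$. At light loads (1) gives $\kappa=\sqrt{8/\pi}$, whereas the asperity model of Bush, Gibson and Thomas [5] gives $\sqrt{2\pi}$. Simulations yield values near two, which decrease slowly as the spectrum broadens [6, 7].

The derivation of (1) extrapolates from full contact. It was questioned by Manners and Greenwood [4]. Dapp, Prodanov and Müser [8] observed substantial drift and re-entry into contact, and attributed the accuracy of (1) to a cancellation of errors. A formal cumulant expansion is given in [9], and a different multiscale equation is compared with simulations in [10]. We know of no proof that (1) is asymptotically exact for the contact problem at partial contact.

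We prove the following for periodic surfaces under a prescribed load.

- If no octave carries more than a fraction $\delta^2$ of $\sigma^2$, then the pressure distribution is within Wasserstein distance $C\sigma\delta\ln(2/\delta)$ of Persson's at every load. This holds for half-spaces and membranes, and for Gaussian and random-phase surfaces (Theorem 1).
- For the half-space and Gaussian surfaces this condition is necessary: an octave with a fixed share causes a fixed error at some load (Theorem 2).
- For the half-space, under a scale-by-scale form of the condition, the *relative* error of (1) is small in an explicit range of light loads (Theorem 3). The area then converges for single realisations, and for Gaussian surfaces the pressure densities converge (Theorem 4).

No isotropy or separation of scales is assumed.

The proofs compare the pressure with the *full-contact* pressure, which is a random walk in the magnification. A point can be in contact only if this walk stays essentially positive, and its pressure is at most the final value of the walk. So the true pressure is essentially dominated by an absorbed Brownian motion. Both have mean $p_0$, the first by equilibrium and the second by optional stopping, and therefore they nearly coincide. The connection between conservation of load and Persson's boundary condition goes back to [11]. Walks in the smoothing scale with an absorbing barrier also occur in cosmology [12].

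Section 2 introduces the model. Section 3 contains the upper and lower error bounds, and Section 4 treats light loads by a multilevel argument. Self-affine surfaces are considered in Section 5.

Throughout, $C$ and $c$ denote positive absolute constants, unless a dependence is indicated or $c$ is introduced as a variable. We write $f\lesssim g$ for $f\le Cg$, $f^+=\max(f,0)$, and $\mathbb E[X;G]=\mathbb E[X1_G]$.

## 2. Preliminaries

### 2.1. Rough random obstacles

Let $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$ carry the Lebesgue measure of total mass one. Let $L=(-\Delta)^{\alpha/2}$, where $\alpha=1$ for the half-space and $\alpha=2$ for the membrane. The obstacle is

$$
\psi(x)=\sum_{k\in\mathcal K}B_kR_k\cos(k\cdot x+\varphi_k).
$$

Here $\mathcal K\subset\mathbb Z^2\setminus\{0\}$ is finite, nonempty and contains at most one of each pair $\pm k$. The amplitudes $B_k>0$ are deterministic, the phases $\varphi_k$ are uniform on $[0,2\pi]$, and all $\varphi_k,R_k$ are independent. We consider two models:

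- *random-phase surfaces*, $R_k=\sqrt2$, of the type used in [1];
- *Gaussian surfaces*, where $R_k$ is Rayleigh distributed with $\mathbb E R_k^2=2$.

Both are stationary. In both, every real linear functional $X$ of $\psi$ satisfies

$$
\mathbb E e^{X}\le e^{\operatorname{Var}[X]/2},\tag{2}
$$

because this holds for each mode.

For real $n\ge0$ let $\psi_n$ be the sum over $|k|\le n$. Put

$$
S_k=|k|^{2\alpha}B_k^2,\qquad \sigma_n^2=\sum_{|k|\le n}S_k=\operatorname{Var}[L\psi_n(0)],\qquad \sigma^2=\sum_kS_k .
$$

An *octave* is a set $\{n<|k|\le 2n\}$, and its *variance* is the sum of $S_k$ over it. The largest share of an octave is

$$
\delta_*^2=\max_{n>0}\,(\sigma_{2n}^2-\sigma_n^2)/\sigma^2\in(0,1].
$$

### 2.2. The obstacle problem

Given a load $p_0>0$, the displacement $u$, the gap $g$ and the pressure $p$ satisfy

$$
g:=u-\psi\ge0,\qquad p:=p_0+Lu\ge0,\qquad pg=0\quad\text{a.e. in }\mathbb T.\tag{3}
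$$

In particular $\int p=p_0$. The contact set is $\Lambda=\{g=0\}$, and $A=\mathbb E|\Lambda|$.

Let $T_s=e^{-sL}$ be the Poisson or heat semigroup. Put $L_s=(I-T_s)/s$ and $L_0=L$. The next lemma is classical. We recall the construction from optimal stopping [13], which also gives the Lewy–Stampacchia bound [14].

**Lemma 1.** *For every trigonometric polynomial $\psi$, problem (3) has a unique continuous solution $u\in H^\alpha(\mathbb T)$, and $p$ is bounded. The map $\psi\mapsto u$ is monotone and pointwise convex. It commutes with translations and with the addition of constants.*

*Proof.* Let $\mathcal S_s$ be the set of continuous $w\ge\psi$ with $T_sw\le w+sp_0$, and let $u^s=\inf\mathcal S_s\le\max\psi$. The map $\psi\mapsto u^s$ has the stated properties. If $w\in\mathcal S_s$, then $w(\cdot+h)+|h|\|\nabla\psi\|_\infty\in\mathcal S_s$. Hence $u^s$ is Lipschitz uniformly in $s$ and belongs to $\mathcal S_s$.

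The function $\max(\psi,T_su^s-sp_0)$ is at most $u^s$ and lies in $\mathcal S_s$, so it equals $u^s$. Consequently

$$
0\le p_0+L_su^s\le(p_0+L_s\psi)1_{\{u^s=\psi\}}.
$$

Since $\mathcal S_{s/2}\subset\mathcal S_s$, the functions $u^s$ converge uniformly along $s=2^{-j}$. The last display passes to the weak-$*$ limit and yields (3) with bounded $p$. Two solutions satisfy $\int(u-u')L(u-u')=-\int(pg'+p'g)\le0$. They therefore differ by a constant, which is zero because both touch $\psi$. □

For $s>0$ define the averaged pressure

$$
P_s=p_0+L_su=\frac1s\int_0^sT_rp\,dr\ge0,\qquad\int P_s=p_0,
$$

and the function

$$
Y_s=p_0+\frac{\psi-T_su}{s}=P_s-\frac gs=p_0+L_s\psi-\frac{T_sg}{s}.\tag{4}
$$

Put $Y_0=\liminf_{s\downarrow0}Y_s$. Then $Y_0=-\infty$ off $\Lambda$, and $0\le Y_0\le p_0+L\psi$ on $\Lambda$. Since $P_s\to p$ at Lebesgue points, $p=Y_0^+$ almost everywhere. We always use this version of $p$. Stationarity gives

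$$
\mathbb Ep(0)=p_0,\qquad \mathbb E Y_s^+(0)\le p_0,\qquad \mathbb P(0\in\Lambda)=A.\tag{5}
$$

We write $Y_s[\psi]$ when the obstacle has to be displayed.

**Lemma 2.** *Let $0\le r\le s$ and $s>0$.*

*(a) If $c\ge0$ and $Y_r(x)\ge-c$, then $Y_s(x)\ge-cr/s$.*

*(b) If $\alpha=1$, then $Y_r\le Y_s+(L_r-L_s)\psi$.*

*(c) The map $\psi\mapsto Y_r[\psi](0)$ is concave. For each $\psi$ there is a probability measure $\omega$ such that, for all trigonometric polynomials $\phi$,*

$$
Y_s[\psi+\phi](0)\le Y_s[\psi](0)+\frac1s\Big(\phi(0)-\int\phi\,d\omega\Big).
$$

*Proof.* (a) The function $sY_s=\int_0^sT_rp\,dr-g$ is nondecreasing in $s$. If $r=0$, the hypothesis means that $x\in\Lambda$, and then $Y_s(x)\ge0$.

(b) The kernel of $T_s/s$ is the periodisation of a constant multiple of $(s^2+|x|^2)^{-3/2}$. It decreases in $s$. Since $g\ge0$, the claim follows from (4).

(c) By Lemma 1, $\psi\mapsto T_su(0)$ is convex, monotone and commutes with constants. It is therefore Lipschitz in the maximum norm and has a subgradient at $\psi$. This subgradient is a positive functional of mass one. Concavity is preserved by the lower limit defining $Y_0$. □

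### 2.3. Persson's distribution

Let $W$ be a standard Brownian motion on $[0,t]$, and put

$$
M=-\min W,\qquad W^*=\max|W|,\qquad Z(a)=(a+W_t)1_{\{M\le a\}}\quad(a\ge0).
$$

For $a$ independent of $W$, let $\Pi_ta$ be the law of $Z(a)$. Thus $\Pi_t$ is the semigroup of Brownian motion absorbed at zero. By the reflection principle, *Persson's distribution*

$$
\pi_{\rm P}=\Pi_{\sigma^2}p_0
$$

has the density $\rho_{\rm P}$ on $(0,\infty)$ and an atom of mass $1-A_{\rm P}$ at zero.

The Wasserstein distance is $d_{\rm W}(X,X')=\sup|\mathbb Ef(X)-\mathbb Ef(X')|$, where $f$ ranges over 1-Lipschitz functions. In $d_{\rm W}$ and $\Pi_t$ we identify random variables with their laws.

**Lemma 3.** *Let $t>0$, and let $(a,a')$ be nonnegative, square integrable and independent of $W$.*

*(a) $Z(a)\ge a-W^*$, $\mathbb EZ(a)=\mathbb Ea$ and $\mathbb E|Z(a)-Z(a')|=\mathbb E|a-a'|$. In particular $\Pi_t$ does not increase $d_{\rm W}$.*

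*(b) For deterministic $a$,*

$$
\mathbb P(M\le a)=\operatorname{erf}\Big(\frac a{\sqrt{2t}}\Big)\le \frac a{\sqrt t},\qquad \mathbb EZ(a)^2\le a^2+2a\sqrt t,\qquad \mathbb E[W_t^2;M\le a]\le8a\sqrt t.
$$

*(c) For $h>0$,*

$$
0\le\mathbb P(M\le a)-\mathbb E\min(Z(a)/h,1)\lesssim h^2t^{-1}\,\mathbb E\min(a/\sqrt t,1).
$$

*(d) $d_{\rm W}(\Pi_ta,\Pi_ta')\le|\mathbb Ea-\mathbb Ea'|+t^{-1/2}\,\mathbb E[a^2+a'^2]$.*

*Proof.* Part (a) follows from optional stopping and the monotonicity of $Z$.

The first claim in (b) is the reflection principle. The second follows from $\mathbb EZ(a)^2=a^2+\int_0^t\operatorname{erf}(a/\sqrt{2r})\,dr$. The third is trivial for $a\ge\sqrt t$. Otherwise use $W_t^2\le2Z(a)^2+2a^2$ on $\{M\le a\}$.

For (c), scale to $t=1$ and condition on $a$. The density of $Z(a)$, as a function of $(z,a)$, vanishes on both axes and has bounded first and second derivatives. It is thus $\lesssim z\min(a,1)$. Integrate over $0<z<h$.

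For (d), let $f$ be 1-Lipschitz with $f(0)=0$. Then $F(z)=\mathbb Ef(Z(z))$ is a Gaussian convolution of the odd extension of $f$. Hence $F(0)=0$, $|F'|\le1$ and $|F''|\le t^{-1/2}$. Expand $F$ at zero. □

## 3. A priori error analysis

### 3.1. Comparison with Brownian motion

Let $p_n$ be the pressure at the origin and $\Lambda_n$ the contact set for the obstacle $\psi_n$, always under the load $p_0$. For $\alpha=1$ and $n>0$ put

$$
y_n=Y_{1/n}[\psi_n](0),\qquad \chi_n=\frac1n\max_{0\le r\le1/n}|T_rL^2\psi_n(0)|.
$$

For both values of $\alpha$ put $y_0=p_0$ and $\chi_0=0$. Differentiating $L_r=\int_0^1LT_{\theta r}\,d\theta$ in $r$ shows that, for $\alpha=1$,

$$
|(L_r-L_{1/n})\psi_n(0)|\le\chi_n,\qquad 0\le r\le1/n.\tag{6}
$$

The next lemma is the main tool. Its error bound holds conditionally on the coarse surface, which will allow us to use it on events of very small probability.

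**Lemma 4.** *There is an absolute constant $C_0\ge2$ with the following property. Let $0\le n<m$, where $n=0$ if $\alpha=2$, and let $t=\sigma_m^2-\sigma_n^2>0$. Suppose that $0<\delta\le1$, that $\sigma_m\le2\tau$, and that every octave of $\psi_m$ has variance at most $\delta^2\tau^2$. Put*

$$
\varepsilon=C_0\delta\ln(2/\delta),\qquad b=\varepsilon\tau .
$$

*On an extension of the probability space there are a Brownian motion $W$ on $[0,t]$, independent of $\psi_n$, and a random variable $\mathcal E\ge0$ such that*

$$
\mathbb P(\mathcal E>ib\mid\psi_n)\le(\delta/2)^{4i},\qquad i=1,2,\dots,\tag{7}
$$

*and the following statements hold.*

*(a) If $0\in\Lambda_m$, then*

$$
y_n\ge-\mathcal E,\qquad M\le y_n+\chi_n+\mathcal E,\qquad p_m\le y_n+\chi_n+\mathcal E+W_t.
$$

*(b) Let $\alpha=1$. Then $y_m\le y_n+\chi_n+\mathcal E+W_t$ and $\chi_m\le(n/m)\chi_n+\mathcal E$. If $c\ge0$ and $y_m\ge-c$, then*

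$$
y_n\ge-\mathcal E-cn/m,\qquad M\le y_n+\chi_n+\mathcal E+c.
$$

*(c) The function $\widehat M(x)=\max_{n\le l\le m}L(\psi_n-\psi_l)(x)$ satisfies $|\widehat M(0)-M|\le\mathcal E$.*

*Proof.* Write $\lambda=\delta\tau$ and $\phi=\psi_m-\psi_n$. For $n\le l\le m$ put

$$
q_l=L(\psi_l-\psi_n)(0),\qquad t_l=\sigma_l^2-\sigma_n^2 .
$$

The process $q_l$ is a sum of independent centred terms and has variance $t_l$.

We use Sakhanenko's theorem [15], see also [16], in the following form. Independent centred variables bounded by $a$, with total variance $t$, can be coupled with independent centred Gaussian variables of the same variances so that the largest difference $D$ of the partial sums satisfies $\mathbb Ee^{cD/a}\le1+\sqrt t/a$. For random phases it applies with $a=\sqrt2\lambda$. Filling in Brownian bridges, we obtain $W$, with $(\phi,W)$ independent of $\psi_n$, such that

$$
D=\max_{n\le l\le m}|q_l-W_{t_l}|\quad\text{satisfies}\quad\mathbb Ee^{cD/\lambda}\lesssim\delta^{-1}.
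$$

For Gaussian surfaces we may take $D=0$.

The jumps of $t_l$ are at most $\lambda^2$. We can therefore choose $n=l_0<\dots<l_N=m$ with $N\lesssim\delta^{-2}$ and $t_{l_i}-t_{l_{i-1}}\le2\lambda^2$. Let $O$ be the largest oscillation of $W$ on one of the intervals $[t_{l_{i-1}},t_{l_i}]$.

There are three further errors. First, put $e_l=L_{l^{-\alpha}}\phi(0)-q_l$ for $l>0$, and $e_0=0$. The symbol of $L_s$ is $|k|^\alpha\mu(s|k|^\alpha)$, where

$$
\mu(y)=\frac{1-e^{-y}}y,\qquad|\mu(y)-1_{\{y\le1\}}|\le\min(y,1/y).\tag{8}
$$

Summing over octaves gives $\operatorname{Var}[e_l]\lesssim\lambda^2$.

Second, write $\widetilde Y_s=Y_s[\psi_m](0)$ and $e^*=(\widetilde Y_{1/n}-y_n)^+$, with $e^*=0$ if $n=0$. For fixed $\psi_n$, Lemma 2(c) bounds $e^*$ by the positive part of $n(\phi(0)-\int\phi\,d\omega)$. This is a linear functional of $\phi$ whose variance is at most $4n^2\sum_{n<|k|\le m}B_k^2\lesssim\lambda^2$.

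Third, if $\alpha=1$, put

$$
\chi'=\frac1m\max_{0\le r\le1/m}|T_rL^2\phi(0)|\le\sum_{i\ge0}\frac{|m^{-i-1}L^{i+2}\phi(0)|}{i!}.
$$

Each linear functional in this sum has variance at most $2\lambda^2$. If $\alpha=2$, put $\chi'=0$.

Now define

$$
\mathcal E=D+O+2\max_i|e_{l_i}|+e^*+\chi'.
$$

Inequality (2), Jensen's inequality for $\chi'$ and a union bound give $\mathbb P(\mathcal E>x\lambda\mid\psi_n)\lesssim\delta^{-2}e^{-cx}$. This implies (7) when $C_0$ is large. Part (c) and the bound for $\chi_m$ are immediate.

For $n>0$, Lemma 2(b) and (6) give

$$
\begin{aligned}
\widetilde Y_{l^{-\alpha}}&\le y_n+\chi_n+e^*+q_l+e_l-e_n\qquad(n<l\le m),\\
\widetilde Y_0&\le y_n+\chi_n+e^*+q_m-e_n.
\end{aligned}\tag{9}
$$

For $n=0$ the same inequalities follow from $Y_s\le p_0+L_s\psi$. They yield the upper bounds for $y_m$ and $p_m$.

Suppose that $y_m\ge-c$, or that $0\in\Lambda_m$ and $c=0$. By Lemma 2(a), $\widetilde Y_{l^{-\alpha}}\ge-cl/m$ for $0<l\le m$. Inserting $l=l_1,\dots,l_N$ in (9) gives the bound for $M$. The choice $l=n$ gives the lower bound for $y_n$, which is trivial if $n=0$. □

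### 3.2. Upper bound for the error

**Theorem 1.** *Let $\alpha\in\{1,2\}$, and let $\psi$ be a Gaussian or random-phase surface. For every $p_0>0$,*

$$
d_{\rm W}(p(0),\pi_{\rm P})\lesssim\sigma\,\delta_*\ln(2/\delta_*),\qquad|A-A_{\rm P}|\lesssim\big(\delta_*\ln(2/\delta_*)\big)^{2/3}.
$$

*Proof.* Apply Lemma 4 with $n=0$, $\psi_m=\psi$, $\tau=\sigma$ and $\delta=\delta_*$. Put $Z=Z(p_0+b)$. If $\mathcal E\le b$, then $p(0)\le Z$. In all cases $(p(0)-Z)^+\le\mathcal E+2W^*$, by Lemmas 4(a) and 3(a). Hence (7) and the Cauchy–Schwarz inequality give $\mathbb E(p(0)-Z)^+\lesssim\sigma\delta^2$.

Since $\mathbb Ep(0)=p_0$ and $\mathbb EZ=p_0+b$, we obtain

$$
\mathbb E|p(0)-Z|=\mathbb E[Z-p(0)]+2\,\mathbb E(p(0)-Z)^+\lesssim b.\tag{10}
$$

As $\mathbb E|Z-Z(p_0)|=b$, the first assertion follows.

Lemma 4(a) also gives $A\le\mathbb P(M\le p_0+b)+\delta^4\le A_{\rm P}+C\varepsilon$. In the other direction, the first assertion and Lemma 3(c) yield

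$$
A\ge\mathbb E\min(p(0)/h,1)\ge A_{\rm P}-Ch^2/\sigma^2-C\varepsilon\sigma/h .
$$

Take $h=\varepsilon^{1/3}\sigma$. □

### 3.3. Lower bound for the error

In a half-space, a gap lowers the pressure at neighbouring points which remain in contact. We show that this effect is visible in the distribution as soon as one octave has a fixed share of the variance.

**Theorem 2.** *For every $\delta\in(0,1]$ there are $c_\delta,C_\delta>0$ such that the following holds. If $\alpha=1$ and $\psi$ is a Gaussian surface with $\delta_*\ge\delta$, then there is a load $0<p_0\le C_\delta\sigma$ for which*

$$
d_{\rm W}(p(0),\pi_{\rm P})\ge c_\delta\,\sigma .
$$

*Proof.* By homogeneity let $\sigma=1$. Choose $s$ so that the octave $1<s|k|\le2$ has variance at least $\delta^2$. Put

$$
U(x)=-L_s\psi(x),\qquad V=L\psi(0),\qquad v=\operatorname{Var}[U(x)],\qquad r(x)=-\operatorname{Cov}(U(x),V).
$$

With $\mu$ from (8),

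$$
v=\sum_kS_k\,\mu(s|k|)^2,\qquad T_sr(0)=\sum_kS_k\,\mu(s|k|)e^{-s|k|}.
$$

The three functions $\mu^2$, $1-\mu^2$ and $\mu(\mu-e^{-y})$ are nonnegative and exceed $1/10$ on $[1,2]$. With $\vartheta=\delta^2/20$ it follows that

$$
2\vartheta\le v\le1-2\vartheta,\qquad T_sr(0)\le v-2\vartheta .
$$

Since $v-r\le2$, the set $\Gamma=\{r\le v-\vartheta\}$ satisfies $T_s1_\Gamma(0)\ge\vartheta/2$.

For $N\ge1$ put $p_0=Nv$, $z=N(1-v)$ and $X=p_0+V$. Lemma 2(b) gives $Y_0(0)\le X-T_sg(0)/s$, and (4) gives $g/s\ge U-p_0$. By Jensen's inequality,

$$
(X-z)^+-(p(0)-z)^+\ge\min\big((X-z)^+,T_sg(0)/s\big)\ge T_s\big[\min((X-z)^+,g/s)\big](0).
$$

Taking expectations, we find

$$
\mathbb E(X-z)^+-\mathbb E(p(0)-z)^+\ge\frac\vartheta2\inf_{x\in\Gamma}\mathbb P\big(U(x)\ge Nv+1,\ V\ge N(1-2v)+1\big).\tag{11}
$$

Upper orthant probabilities of a Gaussian pair with fixed variances increase with the covariance [17]. For a lower bound we may thus replace the covariance matrix of $(U(x),V)$ by

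$$
\Sigma=\begin{pmatrix}v&\vartheta-v\\ \vartheta-v&1\end{pmatrix},\qquad \vartheta\le\det\Sigma\le1 .
$$

For $w=(v,1-2v)^\top$ a direct calculation gives

$$
1-w^\top\Sigma^{-1}w=\frac{\vartheta\,(4v(1-v)-\vartheta)}{\det\Sigma}\ge\vartheta^2 .
$$

Integrating the density over $Nw+[1,2]^2$ shows that the right-hand side of (11) is at least

$$
c'_\delta\exp\big(-(1-\vartheta^2)N^2/2-C'_\delta N\big).
$$

On the other hand, (1) and $z+p_0=N$ give

$$
\mathbb E(X-z)^+-\mathbb E(Z(p_0)-z)^+=\mathbb E(V-N)^+\le e^{-N^2/2}.
$$

Fix $N=N(\delta)$ so large that the former bound is at least twice the latter. The 1-Lipschitz function $(\cdot-z)^+$ then shows that $d_{\rm W}(p(0),\pi_{\rm P})\ge e^{-N^2/2}$. □

Theorems 1 and 2 together give the following criterion.

**Corollary 1.** *For the half-space and any sequence of Gaussian surfaces,*

$$
\sup_{p_0>0}\ \sigma^{-1}d_{\rm W}(p(0),\pi_{\rm P})\to0\qquad\text{if and only if}\qquad\delta_*\to0 .
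$$

## 4. Relative accuracy at light loads

At a fixed load the contact area tends to zero as finer roughness is added, so an absolute error bound does not determine $\kappa$. We now bound the relative error. Throughout this section $\alpha=1$, and both models of the surface are allowed.

**Assumption 1.** *There are $0<\delta\le\delta_0$ and $0<\beta\le\sigma$ such that*

$$
\sigma_{2n}^2-\sigma_n^2\le\delta^2\max(\sigma_n,\beta)^2\qquad\text{for all }n>0 .
$$

Here $\delta_0$ is a small absolute constant, fixed in the proofs below. We keep the notation $\varepsilon=C_0\delta\ln(2/\delta)$ and require $\varepsilon\le1/4$.

### 4.1. Estimates for a single level

Assumption 1 persists when $\beta$ is increased, so we may suppose that $\sigma=4^J\beta$ with an integer $J\ge0$. Put $\tau_j=4^j\beta$ and define the levels

$$
n_{-1}=0,\qquad n_j=\min\{n:\sigma_n\ge\tau_j\}\quad(0\le j\le J).
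$$

Then $\psi_{n_J}=\psi$. Every octave of $\psi_{n_j}$ has variance at most $\delta^2\tau_j^2$, and consequently

$$
\sigma_{n_j}^2\le2\tau_j^2,\qquad \sigma_{n_j}^2-\sigma_{n_{j-1}}^2\ge\tau_j^2/2 .
$$

At least $1/(2\delta^2)$ octaves are needed to cover $(n_{j-1},n_j]$. Hence $n_{j-1}/n_j\le\delta$ if $\delta_0$ is small.

The probability of being close to contact at level $j$ is measured by

$$
\nu_j=\sup_{c\ge0}\frac{\mathbb E[w_j;\,y_{n_j}\ge-c]}{1+c/(\varepsilon\tau_j)},\qquad w_j=1+\Big(\frac{\chi_{n_j}}{\varepsilon\tau_j}\Big)^2 .
$$

Note that $\nu_{-1}=1$. Finally, let $\bar p_j=p_0+16^{-j}\beta$.

**Lemma 5.** *Suppose that Assumption 1 holds and $0\le j\le J$. Apply Lemma 4 with $n=n_{j-1}$, $m=n_j$ and $\tau=\tau_j$. Then*

$$
\nu_{j-1}+\nu_j\lesssim\bar p_j/\tau,\tag{12}
$$

$$
0\le p_0-\mathbb Ey_m^+\lesssim\varepsilon\bar p_j,\qquad \mathbb E(y_m^+)^2\lesssim p_0^2+p_0\tau+\beta^2,\tag{13}
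$$

$$
\mathbb E|p_m-Z(y_n^+)|+\mathbb E|y_m^+-Z(y_n^+)|\lesssim\varepsilon\bar p_j,\tag{14}
$$

$$
\mathbb P(0\in\Lambda_m)\le\mathbb P(M\le y_n^+)+C\varepsilon\bar p_j/\tau.\tag{15}
$$

*Proof.* Write $w=w_{j-1}$ and $\nu=\nu_{j-1}$. By definition,

$$
\chi_n\le b\sqrt w\le bw,\qquad\mathbb E[w;\,y_n\ge-c]\le\nu(1+4c/b)\quad(c\ge0).\tag{16}
$$

*Step 1: the exceptional event.* Let $\Xi=1+(\mathcal E/b)^2+(W^*/\tau)^2$. By (7), $\mathbb E[\Xi^2\mid\psi_n]\lesssim1$. Split according to $ib<\mathcal E\le(i+1)b$ and apply the Cauchy–Schwarz inequality conditionally on $\psi_n$. This gives

$$
\begin{aligned}
\mathbb E[w\,\Xi;\ \mathcal E>b,\ y_n\ge-\mathcal E-\delta c]
&\lesssim\sum_{i\ge1}(\delta/2)^{2i}\,\mathbb E[w;\,y_n\ge-(i+1)b-\delta c]\\
&\lesssim\delta^2\nu\,(1+c/b).
\end{aligned}\tag{17}
$$

*Step 2: proof of (12).* By Lemma 4(b), $w_j\le1+2\delta^2w+2(\mathcal E/b)^2$. The contribution of $\{\mathcal E>b\}$ to $\mathbb E[w_j;y_m\ge-c]$ is therefore controlled by (17).

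On $\{\mathcal E\le b,\ y_m\ge-c\}$ we have

$$
w_j\le3+2\delta^2w,\qquad y_n\ge-b-\delta c,\qquad M\le y_n^++2bw+c.
$$

The variable $M$ is independent of $\psi_n$, and $\mathbb P(M\le a)\le\min(1,2a/\tau)$. This event thus contributes at most

$$
\mathbb E\Big[\frac{6y_n^+}\tau+12\varepsilon w+3\min\Big(1,\frac{2c}\tau\Big)+2\delta^2w;\ y_n\ge-b-\delta c\Big].
$$

We use (5), (16), $\delta\le\varepsilon$ and

$$
\min(1,2c/\tau)\,(5+4\delta c/b)\le(10\varepsilon+4\delta)\,c/b
$$

to conclude that

$$
\nu_j\le6p_0/\tau_j+C\varepsilon\,\nu_{j-1}.
$$

Choose $\delta_0$ so that $C\varepsilon\le1/64$. Induction from $\nu_{-1}=1$ gives $\nu_j\le8p_0/\tau_j+64^{-j-1}$, which implies (12).

*Step 3: proof of (13).* If $0\in\Lambda_m$, then $y_m\ge0$, and $p_m\le y_m+\chi_m$ by Lemma 2(b) and (6). Hence

$$
p_0\le\mathbb Ey_m^++\mathbb E[\chi_m;y_m\ge0]\le\mathbb Ey_m^++b\nu_j.
$$

Together with (5) and (12) this proves the first claim.

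By Lemma 4(b), $y_m^+\le y_n^++Q$, where $Q=(\chi_n+\mathcal E+|W_t|)1_{\{y_m\ge0\}}$. From (16), (17) and Lemma 3(b),

$$
\mathbb EQ^2\lesssim\tau^2\delta^2\nu+b^2\nu+\mathbb E[W_t^2;\ M\le y_n^++2bw,\ y_n\ge-b]\lesssim\tau\bar p_j .
$$

Minkowski's inequality, applied at the levels $0,\dots,j$, now gives

$$
\|y_m^+\|_{L^2}\le p_0+C\sum_{i=0}^j(\tau_i\bar p_i)^{1/2}\lesssim p_0+(p_0\tau)^{1/2}+\beta .
$$

*Step 4: proof of (14) and (15).* The variable

$$
a=(y_n^++\chi_n+b)1_{\{y_n\ge-b\}}
$$

depends only on $\psi_n$. It satisfies $a\ge y_n^+$ and $\mathbb E[a-y_n^+]\lesssim b\nu\lesssim\varepsilon\bar p_j$.

Let $X$ be either $p_m$ or $y_m^+$. If $\mathcal E\le b$, then $X\le Z(a)$ by Lemma 4. In all cases $X$ vanishes unless $y_n\ge-\mathcal E$, and

$$
(X-Z(a))^+\le\chi_n+\mathcal E+2W^*\lesssim\tau w\,\Xi .
$$

Thus (17) gives $\mathbb E(X-Z(a))^+\lesssim\varepsilon\bar p_j$. Moreover $\mathbb EZ(a)-\mathbb EX\lesssim\varepsilon\bar p_j$, by (5) and (13). As in (10), it follows that $\mathbb E|X-Z(a)|\lesssim\varepsilon\bar p_j$. Lemma 3(a) allows us to replace $a$ by $y_n^+$, which proves (14).

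Finally, Lemma 4(a) and (17) give $\mathbb P(0\in\Lambda_m)\le\mathbb P(M\le a)+C\delta^2\nu$. The density of $M$ is at most $2/\tau$, and (15) follows. □

### 4.2. Summation over the levels

The number of levels is not bounded in terms of $\delta$, so the errors (14) cannot simply be added. We add the last $O(\ln(1/\delta))$ of them. The earlier levels enter only through the two moments in (13).

**Theorem 3.** *Let $\alpha=1$, and let $\psi$ be a Gaussian or random-phase surface satisfying Assumption 1. Let $0<p_0\le\sigma$, and suppose that*

$$
\eta:=\delta\ln^2(1/\delta)+\frac{\beta^2}{\sigma p_0}\le1 .
$$

*Then*

$$
d_{\rm W}(p(0),\pi_{\rm P})\lesssim\eta\,p_0,\qquad\Big|\frac A{A_{\rm P}}-1\Big|\lesssim\eta^{2/3}.
$$

*Proof.* If $p_0\ge\varepsilon\sigma$, replace $\beta$ by $\max(\beta,\varepsilon\sigma)$. Then increase $\beta$ by a factor less than four so that $\sigma=4^J\beta$. We keep the original value of $\eta$, and still have $\beta^2/\sigma\lesssim\eta p_0$.

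By (14) and Lemma 3(a), for $-1\le i<J$,

$$
d_{\rm W}\big(p(0),\Pi_{\sigma^2-\sigma_{n_i}^2}\,y_{n_i}^+\big)\lesssim\varepsilon(J-i)p_0+\varepsilon16^{-i}\beta.\tag{18}
$$

Suppose first that $\beta\ge\varepsilon\sigma$. Then $J+1\lesssim\ln(1/\delta)$ and $\varepsilon\beta\le\beta^2/\sigma$. The first assertion is (18) with $i=-1$.

Otherwise $\beta<\varepsilon\sigma$ and $p_0<\varepsilon\sigma$. Choose $i$ with $\varepsilon\sigma\le\tau_i<4\varepsilon\sigma$. Then

$$
0<J-i\lesssim\ln(1/\delta),\qquad\varepsilon16^{-i}\beta\le\varepsilon\beta^2/\tau_i\le\beta^2/\sigma,
$$

so the right-hand side of (18) is $\lesssim\eta p_0$. Let $a'$ have the law $\Pi_{\sigma_{n_i}^2}p_0$, so that $\pi_{\rm P}=\Pi_{\sigma^2-\sigma_{n_i}^2}a'$. Since $\sigma^2-\sigma_{n_i}^2\ge\sigma^2/2$, Lemma 3(b), (d) and (13) give

$$
d_{\rm W}\big(\Pi_{\sigma^2-\sigma_{n_i}^2}\,y_{n_i}^+,\pi_{\rm P}\big)\lesssim\varepsilon\bar p_i+\frac{p_0^2+p_0\tau_i+\beta^2}{\sigma}\lesssim\eta p_0 .
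$$

This proves the first assertion.

For the area, let $f(z)=\min(z/h,1)$ with $h=\eta^{1/3}\sigma$, and apply Lemma 5 with $j=J$. Note that $\bar p_J\lesssim p_0$. Both $p(0)$ and $Z(y_n^+)$ are within distance $C\eta p_0$ of $\pi_{\rm P}$. By Lemma 3(c), the numbers

$$
\mathbb Ef(p(0)),\qquad\mathbb Ef(Z(y_n^+)),\qquad\mathbb P(M\le y_n^+),\qquad A_{\rm P}
$$

therefore differ by at most $C(\eta p_0/h+h^2p_0/\sigma^3)\lesssim\eta^{2/3}p_0/\sigma$. The first of them is a lower bound for $A$, and (15) provides the matching upper bound. It remains to note that $p_0/\sigma\lesssim A_{\rm P}$ for $p_0\le\sigma$. □

### 4.3. Single realisations and probability density functions

**Theorem 4.** *Consider a sequence of surfaces and loads which satisfy the assumptions of Theorem 3 with $\eta\to0$.*

*(a) The contact area satisfies $\mathbb E\big|\,|\Lambda|/A_{\rm P}-1\big|\to0$.*

*(b) The Kolmogorov distance between the law of $p(0)$ given $0\in\Lambda$ and the law with density $\rho_{\rm P}/A_{\rm P}$ tends to zero. For Gaussian surfaces so does the total variation distance.*

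*Proof.* (a) Along the sequence $\delta\to0$ and $J\to\infty$. Fix an integer $I\ge1$ and $h\in(0,1)$. Apply Lemma 4 with $n=n_{J-I}$, $m=n_J$ and $\tau=\sigma$, so that $t\ge(1-2\cdot16^{-I})\sigma^2$. By (12),

$$
\mathbb E[1+(\chi_n/b)^2;\ y_n\ge-ib]\le C_I\,iA_{\rm P},\qquad i\ge1.\tag{19}
$$

Let $P$ be the averaged pressure $P_{1/n}$ for the obstacle $\psi_n$, and put

$$
G=\{x:\ P(x)\ge h\sigma,\ \widehat M(x)\le(1+h)P(x)\}.
$$

Suppose that $0\in\Lambda\setminus G$ and $4\varepsilon\le h^2$. By Lemma 4(a), (7) and (19), the cases $\mathcal E>b$ and $\chi_n>h^2\sigma/2$ have total probability $o(A_{\rm P})$. In the remaining case $y_n\ge-b$, and both $M$ and $\widehat M(0)$ are at most $P(0)+h^2\sigma$, because $y_n\le P(0)$. As $0\notin G$, this forces $P(0)<h\sigma$ and $M\le2h\sigma$. Independence and (19) give

$$
\mathbb E|\Lambda\setminus G|\le(C_Ih+o(1))A_{\rm P}.\tag{20}
$$

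Now condition on $\psi_n$. The field $\widehat M$ is stationary and independent of $\psi_n$. By Lemma 4(c), the distribution functions of $\widehat M(x)$ and $M$ differ uniformly by $o(1)$. Moreover $|\{P\ge h\sigma\}|\le p_0/(h\sigma)$. The concavity of erf on $[0,\infty)$ and $\int P=p_0$ yield

$$
\mathbb E[\,|G|\mid\psi_n]\le\Big(\frac{(1+h)\sigma}{\sqrt t}+o(1)\Big)A_{\rm P}.\tag{21}
$$

To bound the variance, let $\omega$ be the probability measure with density $P/p_0$. Then

$$
\operatorname{Var}[\,|G|\mid\psi_n]\le\Big(\frac{p_0}{h\sigma}\Big)^2\iint\Phi(x-x')\,d\omega(x)\,d\omega(x'),\tag{22}
$$

where

$$
\Phi(z)=\sup_{a,a'}\big|\operatorname{Cov}\big(1_{\{\widehat M(0)\le a\}},1_{\{\widehat M(z)\le a'\}}\big)\big|.
$$

The walks $L(\psi_l-\psi_n)$ at the points $0$ and $z$ have covariance $r_l(z)=\sum_{n<|k|\le l}S_k\cos(k\cdot z)$. The Fourier coefficients of $\omega$ satisfy $|\hat\omega(k)|\le\min(1,n/|k|)$, so

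$$
\iint r_l(x-x')^2\,d\omega\,d\omega\le\sum_{|k|,|k'|>n}S_kS_{k'}\max_\pm|\hat\omega(k\pm k')|^2\lesssim\delta^2\sigma^4 .
$$

Indeed, the pairs with $|k|/2<|k'|\le|k|$ contribute at most $\delta^2\sigma^4$. Those with $|k'|\le|k|/2$ contribute at most $\sigma^2\sum_{|k|>n}4S_kn^2/|k|^2\lesssim\delta^2\sigma^4$.

Since $|r_l-r_{l'}|\le|\sigma_l^2-\sigma_{l'}^2|$, restriction to finitely many values of $l$ shows that $\max_l|r_l(x-x')|/\sigma^2\to0$ in $\omega\otimes\omega$-measure, uniformly in $\psi_n$. Consider any sequence of points $z$ with $\max_l|r_l(z)|=o(\sigma^2)$. The increments of the two walks satisfy Lindeberg's condition, by (2) and $S_k\le\delta^2\sigma^2$. By the invariance principle the rescaled walks converge to independent Brownian motions, and hence $\Phi(z)\to0$. Thus (22) is $o(A_{\rm P}^2)$.

Combining this with (20) and (21), we obtain

$$
\limsup\mathbb E\big(|\Lambda|/A_{\rm P}-1\big)^+\le C_Ih+(1+h)(1-2\cdot16^{-I})^{-1/2}-1 .
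$$

Let $h\to0$ and then $I\to\infty$. Since $\mathbb E|\Lambda|/A_{\rm P}\to1$ by Theorem 3, part (a) follows.

(b) It suffices to treat subsequences along which $p_0/\sigma\to a\in[0,1]$. The densities $\sigma\rho_{\rm P}(\sigma z)/A_{\rm P}$ then converge in $L^1$ to a smooth positive probability density $\rho_a$ on $(0,\infty)$, where $\rho_0(z)=ze^{-z^2/2}$. Put

$$
F(z)=\mathbb P(p(0)>\sigma z)/A_{\rm P},\qquad F_a(z)=\int_z^\infty\rho_a .
$$

The distance $d_{\rm W}$ is the $L^1$ distance between distribution functions. Theorem 3 and monotonicity thus give $F\to F_a$ pointwise on $(0,\infty)$. Together with $A/A_{\rm P}\to1$, this proves the first claim.

By Lemma 2(c), the set $\{(\psi,z):Y_0[\psi](0)>\sigma z\}$ is convex. Marginals of log-concave functions are log-concave [18], so for Gaussian surfaces $\ln F$ is concave on $(0,\infty)$. When concave functions converge to a smooth limit, their one-sided derivatives converge locally uniformly. Hence, on each compact subinterval of $(0,\infty)$, $F$ is eventually absolutely continuous and $-F'\to\rho_a$ uniformly. Since $\int\rho_a=1$, convergence in total variation follows. □

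## 5. Application to self-affine surfaces

Let $\alpha=1$, and let $\mathcal K$ contain one of $\pm k$ for every $0<|k|\le\zeta$, where $\zeta\ge2$ is the magnification. We call the surface self-affine with Hurst exponent $H\in(0,1]$ if

$$
K^{-1}|k|^{-1-H}\le B_k\le K|k|^{-1-H},\qquad k\in\mathcal K,\tag{23}
$$

for a fixed constant $K$. This allows anisotropy and a plateau at long wavelengths as in [1].

**Corollary 2.** *Let $\alpha=1$, and let $\psi$ be a Gaussian or random-phase surface satisfying (23).*

*(a) Put $\theta=\sqrt{1-H}+(\sigma p_0)^{-1/3}$. If $p_0\le\sigma$ and $\theta\le c_K$, then*

$$
|A/A_{\rm P}-1|\le C_K(\theta\ln^2\theta)^{2/3}.
$$

*(b) Fix $p_0>0$, and let $H\to1$ and $\zeta\to\infty$ in any manner. Then*

$$
\frac{2\sigma|\Lambda|}{p_0}\to\sqrt{\frac8\pi}\qquad\text{in }L^1 .
$$

*The law of $p(0)/\sigma$ given $0\in\Lambda$ converges weakly to the Rayleigh law with density $ze^{-z^2/2}$. For Gaussian surfaces it converges in total variation.*

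*(c) For Gaussian surfaces with fixed $H$ and $\zeta\to\infty$, the quantity $\sup_{p_0}\sigma^{-1}d_{\rm W}(p(0),\pi_{\rm P})$ tends to zero if and only if $H=1$.*

*Proof.* Put $\gamma=1-H$. Up to constants depending on $K$, $S_k$ is $|k|^{2\gamma-2}$. Hence, for $1/2\le n\le\zeta$ and $1\le n\le\zeta$ respectively,

$$
\sigma_{2n}^2-\sigma_n^2\le C_Kn^{2\gamma},\qquad\sigma_n^2\ge c_K\int_1^nr^{2\gamma-1}\,dr .
$$

The octave variance is thus at most $4C_K$ if $n^\gamma\le2$, and at most $C'_K\gamma\sigma_n^2$ otherwise. For small $\theta$, Assumption 1 therefore holds with $\delta=C''_K\theta$ and $\beta=1/\theta$. As $\beta^2/(\sigma p_0)\le\theta$, part (a) follows from Theorem 3.

In (b) we have $\sigma^2\ge c_K\ln\zeta\to\infty$. Hence $\eta\to0$ and $\sigma A_{\rm P}/p_0\to\sqrt{2/\pi}$, and Theorem 4 applies.

For (c), note that $\delta_*^2\le C_K/\ln\zeta$ if $H=1$. If $H<1$, the last octave has variance at least $c_K\zeta^{2\gamma}$, while $\sigma^2\le C_K\zeta^{2\gamma}/\gamma$. Then $\delta_*^2\ge c'_K\gamma$. Apply Corollary 1. □

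In particular, for fixed $H<1$ sufficiently close to one and any fixed load,

$$
\limsup_{\zeta\to\infty}\Big|\kappa-\sqrt{8/\pi}\Big|\le C_K(1-H)^{1/3}|\ln(1-H)|^{4/3}.
$$

## 6. Conclusions and discussion

For a half-space and periodic Gaussian surfaces, Persson's pressure distribution is asymptotically exact, uniformly in the load, precisely when the share of every octave in the mean square slope becomes negligible. The proof does not exclude drift or re-entry. It shows that a one-sided comparison and the conservation of load force their net effect to vanish in this limit. The bounds decay only as powers of $1-H$ and of $1/\ln\zeta$, so they are compatible with the values $\kappa\approx2$ found in simulations.

Several questions remain open. For fixed $H<1$ we have not shown that $\kappa$ has a limit as $\zeta\to\infty$, and we do not claim that the rates are optimal. Theorem 2 concerns the pressure distribution and gives no lower bound for the error in the area alone. For the membrane, Theorem 1 gives convergence for the power law (23) with exponent $H=2$. The clamped membrane with $H\in[0,1]$ studied in [1] lies outside this regime, and the present results give no closed form for it.
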